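# WHEN DO ONE-SIDED LOCAL POLYNOMIAL FITS PEAK AT THE CHANGE POINT?

Claude

*Autonomous unpublished manuscript*

## Summary

A jump in the $\nu$th derivative of a regression function can be located by maximizing the absolute difference of right and left local polynomial estimates of degree $p\ge\nu$. The limit of this difference has $p-\nu$ side lobes on each side of the change point, and they may exceed the central peak. This paper proves that, among non-increasing kernels, the uniform kernel maximizes every side lobe, for all $\nu$ and $p$. Under moment and bandwidth conditions this gives a complete classification. The location error is of smaller order than the bandwidth for every non-increasing kernel if and only if $\nu=0$, or $p=\nu$, or $(\nu,p)$ is one of nine further pairs. For each fixed non-increasing kernel satisfying Szegő's logarithmic integrability condition, a side lobe exceeds the central peak for all but finitely many pairs with $1\le\nu<p$.

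*Key words:* discontinuity point; equivalent kernel; Gibbs phenomenon; monotone weight; orthogonal polynomials; side lobe.

## 1. Introduction

Many non-parametric estimators of a change point compare a fit from the right with a fit from the left, and choose the point where the two disagree most. Their limit theory describes this contrast in a shrinking neighbourhood of the change point. That theory applies to the estimator only if the global maximum falls in the neighbourhood.

Müller (1992) developed the approach for jumps in derivatives, using one-sided kernel estimators. For a jump in the function itself, Loader (1996) used local polynomials, and Grégoire & Hamrouni (2002) used local linear fits with a random design. Huh & Park (2004) treated a jump in the $\nu$th derivative with an arbitrary degree $p\ge\nu$. The proof of their Theorem 2 passes from the local to the global maximum by asserting that the contrast is negligible away from the change point. However, the contrast has a non-zero limit at distances comparable with the bandwidth, and this limit oscillates when $p>\nu$.

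We ask for which $\nu$, $p$ and kernels the central peak is the highest one. The question is not a formality. With the kernel used by Huh & Park, $\nu=2$ and $p=4$, the maximizer settles about a third of a bandwidth from the change point, and the estimated jump has the wrong sign. Their Theorem 2 and Corollary 1 therefore need a further condition.

Our main result is that the uniform kernel maximizes each side lobe among all non-increasing kernels. This reduces the question for the whole class to the evaluation of explicit polynomials. The pairs for which every non-increasing kernel works are exactly
$$\nu=0;\qquad p=\nu;\qquad (\nu,p)=(1,2),(1,3),\dots,(1,7),\ (2,3),\ (3,4),\ (4,5).\tag{1}$$

There are two lines of related work. Goldenshluger, Tsybakov & Zeevi (2006), Cheng & Raimondo (2008) and Bengs & Holzmann (2019) obtained optimal location rates from zero crossings of specially constructed kernel statistics, which are different estimators from those studied here. The closest mathematical results concern orthogonal polynomials. For monotone weights, Markov's theorem compares zeros, and a theorem of Szegő locates the maximum of a weighted orthogonal polynomial (Szegő, 1975 Theorems 6.12.2 and 7.2). We borrow from the latter the device of integrating by parts against the weight. Wong & Zhang (1994) proved Askey's conjecture that the extrema of $P_n^{(0,-1)}$ increase in modulus with $n$. These extrema are our side lobes for $\nu=0$ and the uniform kernel. We know of no earlier comparison of the lobes across weights, even for $\nu=0$.

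Section 2 introduces the limiting contrast, and Section 3 states the results. Section 4 gives explicit formulae and numerical values. Section 5 contains the proofs.

## 2. The model and the contrast profile

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $m(x)=\mathrm E(Y\mid X=x)$. Fix integers $p\ge\nu\ge0$ and put $r=p-\nu$. We read $x_+^0$ as $\mathrm I(x>0)$.

**Assumption B1.** *$m(x)=m_0(x)+\Delta(x-\tau)_+^\nu/\nu!$, where $m_0\in C^\nu[0,1]$, $\Delta\ne0$, and $\tau$ is interior to a closed interval $Q\subset(0,1)$.*

**Assumption B2.** *$X$ takes values in $[0,1]$ and has a continuous positive density $f$ there.*

**Assumption B3.** *For some $\zeta\ge0$, $\sup_x\mathrm E(|Y-m(X)|^{2+\zeta}\mid X=x)<\infty$, and the bandwidth satisfies $h\to0$ and $nh^{2\nu+1+2/(2+\zeta)}\to\infty$.*

**Assumption B4.** *The kernel $K$ has bounded variation, is positive on $[0,1)$, and vanishes outside $[0,1]$.*

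Let $\hat m_\pm^{(\nu)}(x)$ be the $\nu$th derivative at $x$ of the polynomial $S$ of degree at most $p$ that minimizes $\sum_i(Y_i-S(X_i))^2K(\pm(X_i-x)/h)$. The contrast is $\hat\Delta=\hat m_+^{(\nu)}-\hat m_-^{(\nu)}$. The estimator $\hat\tau$ maximizes $|\hat\Delta|$ over $Q$; a maximizer up to $o_p(1)$ will do.

Write $\mathcal P_p$ for the polynomials of degree at most $p$, and $[u^i]S$ for the coefficient of $u^i$ in $S$. Let $\langle\phi,\psi\rangle=\int_0^1\phi\psi K$, with norm $\|\cdot\|$, and let $\Pi$ be the orthogonal projection on $\mathcal P_p$. Define $q\in\mathcal P_p$ by $\langle q,S\rangle=[u^\nu]S$ for $S\in\mathcal P_p$, so that $qK$ is the equivalent kernel. With $F_z(u)=(u-z)_+^\nu$, the *profile* is
$$G(z)=G_{\nu,p}(z)=\langle q,F_z\rangle=[u^\nu]\,\Pi F_z\qquad(z\ge0).$$
It is continuous, $G(0)=1$, and $G=0$ on $[1,\infty)$.

Lemma 1 below shows that $G$ has exactly $r$ turning points $z_1<\dots<z_r$ in $(0,1)$, with alternating signs. The heights of the *side lobes* are
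$$\gamma_j=\gamma_j(\nu,p,K)=(-1)^jG(z_j)>0\qquad(j=1,\dots,r).$$
Put $\gamma=\max_j\gamma_j$, with $\gamma=0$ when $p=\nu$. We denote the uniform kernel by $\mathbf 1$.

## 3. Asymptotic properties

The first theorem shows that $\gamma$ decides which peak is found.

**Theorem 1.** *Under Assumptions B1–B4,*
$$\sup_{x\in Q}\big|\hat\Delta(x)-\Delta\,G(|x-\tau|/h)\big|\xrightarrow{\mathrm p}0.\tag{2}$$

(i) *If $\gamma<1$, then $(\hat\tau-\tau)/h\xrightarrow{\mathrm p}0$ and $\hat\Delta(\hat\tau)\xrightarrow{\mathrm p}\Delta$.*

(ii) *If $\gamma>1$, then the distance from $|\hat\tau-\tau|/h$ to $\{z_j:\gamma_j=\gamma\}$ tends to zero in probability, and $|\hat\Delta(\hat\tau)|\xrightarrow{\mathrm p}\gamma|\Delta|$. If only one $j$ has $\gamma_j=\gamma$, then $\hat\Delta(\hat\tau)\xrightarrow{\mathrm p}(-1)^j\gamma\Delta$.*

The next theorem is the main result.

**Theorem 2.** *Let $K$ satisfy Assumption B4 and be non-increasing on $[0,1]$. For all $p>\nu\ge0$ and $1\le j\le p-\nu$,*
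$$\gamma_j(\nu,p,K)\le\gamma_j(\nu,p,\mathbf 1)\le\gamma_j(\nu,p+1,\mathbf 1).\tag{3}$$
*Moreover $\gamma_j(0,p,\mathbf 1)\to|J_0(b_j)|$ as $p\to\infty$, where $J_0,J_1$ are Bessel functions and $b_j$ is the $j$th positive zero of $J_1$. In particular*
$$\gamma(0,p,K)\le|J_0(b_1)|=0.4027\ldots,$$
*and no smaller constant serves for all such $K$ and $p$.*

**Theorem 3.** *Suppose that Assumptions B1–B3 hold. If $(\nu,p)$ is listed in (1), then $\gamma<1$ and $\hat\tau-\tau=o_p(h)$ for every non-increasing kernel satisfying B4. For every other pair, the uniform kernel has $\gamma>1$. With that kernel, $\hat\tau-\tau$ is then of exact order $h$ and $\hat\Delta(\hat\tau)$ is inconsistent.*

The failure is not peculiar to the uniform kernel. Theorem 4 covers, for example, all the kernels $(1-u^a)^b$ with $a>0$ and $b\ge0$.

**Theorem 4.** *Let $K$ be non-increasing, satisfy Assumption B4, and have*
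$$\int_0^1\frac{\log K(u)}{\sqrt{u(1-u)}}\,du>-\infty .$$
*There are constants $c>0$ and $p_0$, depending only on $K$, such that $\gamma(\nu,p,K)\ge c\sqrt p$ whenever $p\ge p_0$ and $1\le\nu<p$.*

**Remark 1.** The order $\sqrt p$ cannot be raised, since (3) and (5) below give $\gamma(p-1,p,K)=O(\sqrt p)$.

**Remark 2.** For $\nu=0$, the second inequality in (3) is the non-strict form of the theorem of Wong & Zhang (1994), who used uniform asymptotic approximations with error bounds. Here it follows, for every $\nu$, from the first inequality.

**Remark 3.** Theorem 2 also bounds boundary bias. If $\phi$ increases from $0$ to $1$ on $[0,1]$, then $(\Pi\phi)(0)=\int G_{0,p}\,d\phi$. This lies in $[-0.403,1]$ for every degree and every non-increasing kernel.

**Remark 4.** The estimator is easily repaired. Compute a pilot $\tilde\tau$ with degree $\nu$, and maximize the absolute degree-$p$ contrast only over $|x-\tilde\tau|\le bh$, where $b$ is the first zero of $G$. The pilot has error $o_p(h)$, and $|G|<1$ on $(0,b+\epsilon]$ for some $\epsilon>0$. By (2), the conclusions of Theorem 1(i) then hold under B1–B4 for all $\nu$ and $p$. We do not re-examine here the finer limit laws at the central peak.

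## 4. Numerical values

Integrating the definition of $q$ by parts $\nu$ times shows that $B=-G'$ is characterized by three conditions:

- $B^{(\nu)}/K\in\mathcal P_p$;
- $B$ vanishes to order $\nu$ at $0$ and $1$;
- $\int_0^1B(z)z^k\,dz=\mathrm I(k=0)$ for $0\le k\le r$.

For $K=\mathbf 1$, therefore, $B/\{z(1-z)\}^\nu$ is the Jacobi polynomial of degree $r$ for the weight $z^{\nu+1}(1-z)^\nu$. Explicitly,
$$-G'(z)=\frac{(p+1)\,(p+\nu+1)!}{r!\,\nu!\,(\nu+1)!}\,z^\nu(1-z)^\nu\,{}_2F_1(-r,p+\nu+2;\nu+2;z).\tag{4}$$
Thus $G$ is a polynomial with rational coefficients. Table 1 gives the values needed for Theorem 3.

TABLE 1. *Rounded values of the profile for the uniform kernel. The first four rows list all turning points. Each remaining row gives one point where $|G|>1$.*

| $(\nu,p)$ | $z$ | $G(z)$ |
|---|---|---|
| (1,7) | 0.10, 0.25, 0.44, 0.64, 0.82, 0.94 | −0.93, 0.96, −0.87, 0.68, −0.43, 0.19 |
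| (2,3) | 4/7 | −0.66 |
| (3,4) | 5/9 | −0.79 |
| (4,5) | 6/11 | −0.91 |
| (1,8) | 1/5 | 1.003 |
| (2,4) | 2/5 | −1.03 |
| (3,5) | 2/5 | −1.36 |
| (4,6) | 2/5 | −1.67 |
| (5,6) | 7/13 | −1.02 |

Let $\beta_\nu$ be the $\mathrm{Beta}(\nu+1,\nu+1)$ density. For $K=\mathbf 1$ we have $-G_{\nu,\nu}'=\beta_\nu$, and Lemma 1(ii) gives
$$G_{\nu,\nu+1}(z)=\int_z^1\beta_\nu(u)\,du-\tfrac12\beta_{\nu+1}(z).\tag{5}$$

Now take the kernel $K(u)=\frac32(1-u^2)$ of Huh & Park (2004), with $\nu=2$ and $p=4$. The three conditions hold for
$$-G'(z)=\tfrac{630}{667}\,z^2(1-z)^3(1514-5622z+2049z^2+4367z^3).$$
The turning points are $0.344$ and $0.676$, where $G$ equals $-1.004$ and $0.47$. Let $m(x)=(x-\frac12)_+^2$, with uniform design, standard normal errors and $h=n^{-1/6}$. Both their assumptions and ours are satisfied. By Theorem 1(ii), $|\hat\tau-\tau|/h$ converges to about $0.344$, and $\hat\Delta(\hat\tau)/\Delta$ to about $-1.004$. The pairs $(0,1)$ and $(1,1)$ used in their simulations belong to (1).

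## 5. Proofs

We begin with three lemmas. They require only that $K$ be integrable and positive almost everywhere on $[0,1]$. Let $\pi_k$ be the monic orthogonal polynomials for $K$.

**Lemma 1.** (i) *There are points $0=z_0<z_1<\dots<z_r<z_{r+1}=1$ such that $G$ is strictly monotone between consecutive points, and $(-1)^jG(z_j)>0$ for $j\le r$. The polynomial $q$ has $p$ simple zeros in $(0,1)$. If $\nu=0$, these are $z_1,\dots,z_r$.*

(ii) *$G_{\nu,\nu+1}=G_{\nu,\nu}+a\,G_{\nu+1,\nu+1}'$, where $a=\int_0^1G_{\nu,\nu}$.*

**Proof.** By Fubini's theorem,
$$\int_0^1G(z)z^k\,dz=\frac{\nu!\,k!}{(\nu+k+1)!}\langle q,u^{\nu+k+1}\rangle,\tag{6}$$
which vanishes for $k<r$. So $G$ changes sign at least $r$ times. Since $G(0)=1$ and $G(1)=0$, it has at least $r$ interior extrema of alternating sign, the first negative.

If $\nu=0$, then $G'=-qK$, and (i) follows because $q$ has at most $p=r$ zeros. If $\nu\ge1$, the derivatives $G',\dots,G^{(\nu)}$ vanish at $0$ and $1$, and $G^{(\nu+1)}=\pm\nu!\,qK$ almost everywhere. By Rolle's theorem, $N$ interior zeros of $G'$ produce $N+\nu$ interior zeros of $q$. Hence $N=r$, and (i) follows.

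For (ii), the polynomials $q$ for the pairs $(\nu,\nu+1)$ and $(\nu,\nu)$ differ by a multiple of $\pi_{\nu+1}$. The polynomial for $(\nu+1,\nu+1)$ is a non-zero multiple of $\pi_{\nu+1}$. This gives the identity for some $a$, and (6) with $k=0$ determines $a$. ∎

Let $k(x,u)$ be the reproducing kernel of $\mathcal P_p$, so that $q(u)=[x^\nu]k(x,u)$. Put
$$q_0=k(0,\cdot),\qquad\omega(u)=uq_0(u),\qquad P=\pi_p/\pi_p(0).$$
Both $P$ and $\omega$ are orthogonal to $\mathcal P_{p-1}$, and the Christoffel–Darboux formula reads
$$(u-x)k(x,u)=\omega(u)P(x)-P(u)\omega(x).\tag{7}$$
In particular $\omega'P-P'\omega>0$. So the polar angle $\theta$ of the vector $(\omega,P)$ is strictly decreasing on $\mathbb R$. The ratio $\mu=P/\omega=\tan\theta$ decreases between its poles $0=x_0<x_1<\dots<x_p$, and tends to $0$ at $\pm\infty$. Put $x_{p+1}=\infty$.

**Lemma 2.** *Let $1\le\nu<p$ and $0<z<1$, and regard $e=F_z-\Pi F_z$ as a function on $\mathbb R$. On any open interval, bounded or not, that contains neither $z$ nor a zero of $e$, the angle $\theta$ decreases by less than $\pi$.*

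**Proof.** For $u\ne z$, let $\rho_u(x)=|x-z|^\nu K(x)/(u-x)^2$ when $x$ and $u$ are on opposite sides of $z$, and $\rho_u(x)=0$ otherwise. We first show that
$$D=\iint k(x,x')(x-x')^2\rho_u(x)\rho_u(x')\,dx\,dx'>0 .$$
By reflection it suffices to take $u>z$. Put $A_i=\int x^iP\rho_u$ and $B_i=\int x^i\omega\rho_u$. By (7), $D=2(A_0B_1-A_1B_0)$. If $D=0$, some non-zero combination $\Omega$ of $P$ and $\omega$ is orthogonal to the $(p+2)$-dimensional space $\mathcal U$ of continuous functions
$$\phi(x)=S(x)+\frac{(z-x)_+^\nu(\alpha+\beta x)}{(u-x)^2}\qquad(S\in\mathcal P_{p-1}).$$

We claim that no $\phi\in\mathcal U$ has $p+2$ sign changes. Suppose one does. Sign changes survive small perturbations. We may therefore replace the denominator by $(u-x)(u'-x)$ with $u'>u$, and assume that $S$ has exact degree $p-1$ and $S(u)S(u')\ne0$. Then $\psi=(u-x)(u'-x)\phi$ has at least $p+4$ sign changes on $\mathbb R$, so $\psi^{(\nu)}$ has at least $r+4$.

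On the two sides of $z$, $\psi^{(\nu)}$ equals polynomials of exact degree $r+1\ge2$ that differ by a linear function. Its number of sign changes thus has the parity of $r+1$, and is at least $r+5$. At most one occurs at $z$. By Rolle's theorem on each side, the common second derivative of the two polynomials has at least $r$ zeros. Its exact degree is $r-1$, and this contradiction proves the claim.

We now use a result of Jones & Karlovitz (1970). Suppose every element of a $d$-dimensional subspace of $C[0,1]$ has at most $d-1$ sign changes. Then, for any partition of $[0,1]$ into at most $d$ intervals, some non-zero element is alternately non-negative and non-positive on them. Since $\Omega$ has degree at most $p+1$, there is a non-zero $\phi\in\mathcal U$ with $\phi\Omega\ge0$. This contradicts $\langle\phi,\Omega\rangle=0$.

So $D$ is continuous and non-zero on the connected set $\{(z,u):0<z<1,\ u>z\}$. For small $z$ we have $k>0$ on $[0,z]^2$. Hence $D>0$ throughout.

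Put $A(u)=uA_0-A_1$ and $B(u)=uB_0-B_1$. Differentiation under the integral gives $A'=-A_0$ and $B'=-B_0$, so $A'B-AB'=D/2>0$. Thus the polar angle $\tilde\theta$ of $(B,A)$ is strictly increasing on each side of $z$. By (7) and $\Pi(\cdot-z)^\nu=(\cdot-z)^\nu$, we have $e=\pm(\omega A-PB)$ on each side. This vanishes exactly when $\sin(\tilde\theta-\theta)=0$. On an interval free of zeros, $\tilde\theta-\theta$ therefore increases by at most $\pi$, and the lemma follows. ∎

**Lemma 3.** *Let $1\le\nu<p$ and $g=(-1)^\nu q/q_0$. Let $u\in(x_i,x_{i+1})$ and $u'\in(x_{i'},x_{i'+1})$, where $i\le i'$.*

(i) *If $\mu(u)>0$, then $g(u)>0$.*

(ii) *If $g(u)>0$ and $\mu(u)\le\mu(u')$, then $g(u)\le g(u')$.*

**Proof.** For real $w$, write $P(x)-w\omega(x)=\prod_{l=0}^p(1-a_l(w)x)$, with $a_0>\dots>a_p$. For $l<p$, $1/a_l(w)$ is the solution of $\mu=w$ in $(x_l,x_{l+1})$. The remaining solution lies in $(x_p,\infty)$ if $w>0$ and in $(-\infty,0)$ if $w<0$, while $a_p(0)=0$. So every $a_l$ increases with $w$, and $a_p$ has the sign of $w$.

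By (7),
$$\frac{k(x,u)}{k(0,u)}=\frac{P(x)-\mu(u)\omega(x)}{1-x/u}.$$
Hence $g(u)=E_\nu(b)$, where $E_\nu$ is the elementary symmetric function and $b$ is the list $(a_l(\mu(u)))_{l\ne i}$. This proves (i).

Under the conditions of (ii), the list for $u'$ dominates $b$ entry by entry. Write $b=(b^\circ,b_*)$, where the $p-1$ entries of $b^\circ$ are positive. Then
$$E_\nu(b)=E_{\nu-1}(b^\circ)\Big(\frac{E_\nu(b^\circ)}{E_{\nu-1}(b^\circ)}+b_*\Big).$$
Both factors are positive at $b$. Both are non-decreasing in every entry, the second by Newton's inequality $E_{\nu-1}^2\ge E_\nu E_{\nu-2}$. This proves (ii). ∎

**Proof of Theorem 1.** Assumption B3 implies $nh/\log n\to\infty$. Apply Bernstein's inequality to the design counts in a grid of cells of length $\epsilon h$, and let $\epsilon\to0$. This gives
$$\frac1{nh}\sum_i\phi\Big(\pm\frac{X_i-x}h\Big)-f(x)\int_0^1\phi\xrightarrow{\mathrm p}0$$
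uniformly in $x\in Q$ and over indicators $\phi$ of subintervals of $[0,1]$. Integration by parts extends this to any family of functions supported on $[0,1]$ with uniformly bounded variation. The local moment matrices therefore converge uniformly. With probability tending to one,
$$\hat m_\pm^{(\nu)}(x)=\frac{(\pm1)^\nu\nu!}{nh^{\nu+1}}\sum_i(\hat q_x^\pm K)\Big(\pm\frac{X_i-x}h\Big)Y_i ,$$
where the coefficients of $f(x)\hat q_x^\pm\in\mathcal P_p$ converge in probability to those of $q$, uniformly in $x$. We treat the three components of $Y_i$ separately.

For the errors, divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. With probability tending to one, each contains at most $Cnh$ design points. By summation by parts, the errors contribute at most $O_p(1)M/(nh^{\nu+1})$, where $M$ is the largest absolute partial sum of errors within a cell, taken in the order of the design points. Conditionally on the design, the Doob and Marcinkiewicz–Zygmund inequalities bound the probability that $M>\epsilon nh^{\nu+1}$ by $C_\epsilon h^{-1}(nh^{2\nu+1})^{-(2+\zeta)/2}$. This tends to zero.

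Both fits reproduce the Taylor polynomial of $m_0$ of degree $\nu$, and the remainder is uniformly $o(h^\nu)$. So $m_0$ contributes $o_p(1)$ to the contrast.

It remains to consider $\Delta(x-\tau)_+^\nu/\nu!$. At $x=\tau-hz$ with $z\ge0$, the left estimate is zero and the right estimate is $\Delta G(z)+o_p(1)$. At $x=\tau+hz$, the right estimate is $\Delta$. Since $(z-u)_+^\nu=(-1)^\nu\{(u-z)^\nu-F_z(u)\}$ for $u\ne z$, the left estimate is $\Delta(1-G(z))+o_p(1)$. These statements are uniform in $z$, which proves (2). Parts (i) and (ii) follow from (2), Lemma 1 and the continuity of $G$. ∎

**Proof of Theorem 2.** The profile depends continuously on $K\in L^1$, uniformly in $z$. If $\tilde K$ is close to $K$, its profile $\tilde G$ alternates in sign at the points $z_0,\dots,z_r$ belonging to $K$. Lemma 1 then gives
$$\gamma_j(\tilde K)=\max_{[z_{j-1},z_{j+1}]}(-1)^j\tilde G.\tag{8}$$
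In particular $\gamma_j$ is continuous.

For $0<\eta<1$, let $\mathcal K_\eta$ be the set of non-increasing functions from $[0,1]$ to $[\eta,1]$. It is convex and compact in $L^1$. We show that every maximizer of $\gamma_j$ over $\mathcal K_\eta$ is constant on $(0,1)$. The first inequality in (3) then follows on approximating $K/K(0)$ by $\max(K/K(0),\eta)$.

Let $K$ be a maximizer, and put $z=z_j$, $s=(-1)^{j+1}$, $R=\Pi F_z$ and $e=F_z-R$. The product $eq$ is Lipschitz on $[0,1]$; when $\nu=0$ this is because $q(z)=0$.

*Step 1: the first-order condition.* Differentiating the normal equations shows that the derivative of $G(z)$ in the direction $\tilde K-K$ is $\int eq(\tilde K-K)$. By (8), $K$ therefore minimizes the linear functional $s\int eq\tilde K$ over $\tilde K\in\mathcal K_\eta$.

Each member of $\mathcal K_\eta$ equals $\eta+\sigma((u,1])$ almost everywhere, for a measure $\sigma$ of mass $1-\eta$ on $[0,1]$. With $\Phi(u)=s\int_0^ueq$, the functional is $\eta\Phi(1)+\int\Phi\,d\sigma$. So the measure $\sigma$ belonging to $K$ is supported on the minimizers of $\Phi$. Let $T=\operatorname{supp}\sigma\cap(0,1)$, and define
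$$W(u)=s\int_0^ueqK=\eta\Phi(u)+\int\Phi(\min(u,t))\,\sigma(dt).$$
Then $W(0)=W(1)=0$, and $W\ge\min\Phi$ with equality on $T$. Thus
$$W(t)=\min W\le0\quad\text{and}\quad(eq)(t)=0\qquad(t\in T).\tag{9}$$
We have to show that $T$ is empty.

*Step 2: the points of $T$ are zeros of $e$.* Suppose $t\in T$ and $q(t)=0$. Then $q/(u-t)\in\mathcal P_p$ is orthogonal to $e$. Also $W(u)-W(t)=O((u-t)^2)$. Integration by parts gives
$$0=\int_0^1\frac{W'(u)}{u-t}\,du=-\frac{W(t)}{t(1-t)}+\int_0^1\frac{W(u)-W(t)}{(u-t)^2}\,du .$$
The right side is positive by (9), because $W$ is not constant. Hence $q(t)\ne0$ and $e(t)=0$ for all $t\in T$.

*Step 3: a differential equation.* Every Lipschitz function $\psi$ vanishing on $T$ satisfies
$$\int_0^1\psi'K=K(1-)\psi(1)-K(0+)\psi(0).\tag{10}$$
Take $\psi=ueq$. We have $\langle e,(uq)'\rangle=0$ and $\langle q,uR'\rangle=\nu G(z)$. Also $\langle q,uF_z'\rangle=\nu G(z)$. This is trivial for $\nu=0$. For $\nu\ge1$ it follows from $uF_z'=\nu F_z+zF_z'$ and $\langle q,F_z'\rangle=-G'(z)=0$. So the left side of (10) is zero. Since $q(1)\ne0$, we obtain $e(1)=0$.

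Next put $L=(u-z)e'-\nu e$. Off $z$, this equals the polynomial $\nu R-(u-z)R'\in\mathcal P_p$. For $S\in\mathcal P_p$, (10) with $\psi=(u-z)eS$ gives $\langle L,S\rangle=zK(0+)e(0)S(0)$. Therefore
$$L=(u-z)e'-\nu e=cq_0,\qquad c=zK(0+)e(0).\tag{11}$$

Write $e=\sum e_iu^i$ near $0$. By (11),
$$(i-\nu)e_i-z(i+1)e_{i+1}=c\,[u^i]q_0 .$$
Since $e_\nu=-G(z)=s\gamma_j\ne0$, this recursion excludes $c=0$. The zeros of $q_0$ are positive and $q_0(0)>0$, so its coefficients alternate in sign. Induction gives $(-1)^ie_i/c>0$ for $i\le\nu$. Hence $\lambda=s(-1)^\nu/c$ is positive. With $g=(-1)^\nu q/q_0$, we have
$$W'=\lambda\,g\,eL\,K .\tag{12}$$

By (11), $e$ has finitely many zeros. If $y<y'$ are consecutive zeros in $(0,1]$, then $K$ is constant on $(y,y')$ by Step 2, and
$$\int_y^{y'}eL=-\big(\nu+\tfrac12\big)\int_y^{y'}e^2<0.\tag{13}$$
If $\nu=0$, then $g=1$. So $W(t)=-\int_t^1W'>0$ for $t\in T$, contrary to (9). From now on let $\nu\ge1$.

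*Step 4: interlacing.* Orthogonality gives $e$ at least $p+1$ zeros in $(0,1)$, and $e(1)=0$. On each side of $z$, (11) says that
$$\big(e/|u-z|^\nu\big)'=\pm cq_0/|u-z|^{\nu+1}.\tag{14}$$
So $q_0$ vanishes strictly between any two consecutive real zeros of $e$ on the same side of $z$. By (11) it also vanishes at $z$ if $e(z)=0$. This accounts for at least $p$ zeros of $q_0$. Consequently each such interval contains exactly one, $q_0$ has no other zeros, and $e$ has exactly $p+2$ real zeros, all in $(0,1]$.

Let $y<y'$ be consecutive zeros on the same side of $z$. Between them, $\mu$ has one pole, and $\theta$ decreases by less than $\pi$ by Lemma 2. Hence
$$\mu(y')>\mu(y).\tag{15}$$
The same argument applies on $(-\infty,y)$, where $y<z$ is the smallest zero. The only pole there is $0$, and $\mu(-\infty)=0$. Thus $\mu>0$ at that zero and, by (15), at every zero to the left of $z$.

*Step 5: $T$ has no point $t\le z$.* If $t<z$, then $\mu(t)>0$. Also $e'(t)\ne0$ by (11), so $eL\sim(t-z)e'(t)^2(u-t)$ is negative just to the right of $t$.

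If $t=z$, then $z$ is a pole of $\mu$, so $\mu>0$ just to its right. By (14), $e/(u-z)^\nu$ moves monotonically to $0$ between $z$ and the next zero of $e$. So $eL<0$ there too.

In both cases, Lemma 3(i) and (12) give $W'<0$ just to the right of $t$. This contradicts (9).

*Step 6: $T$ has no point $t>z$.* Here $eL>0$ just to the right of $t$, so (9) and (12) force $g(t)\ge0$. Since $q(t)\ne0$, in fact $g(t)>0$.

Let $y<y'$ be consecutive zeros of $e$ in $[t,1]$ with $g(y)>0$, and let $x$ be the zero of $q_0$ between them. By (14), $eL$ is positive on $(y,x)$ and negative on $(x,y')$.

- On $(y,x)$ we have $\mu<\mu(y)$. By Lemma 3(ii), $g\le g(y)$ wherever $g>0$, and hence on all of $(y,x)$.
- On $(x,y']$ we have $\mu\ge\mu(y')>\mu(y)$ by (15). By Lemma 3(ii), $g\ge g(y)$ there.

Thus $g(y')>0$ and, by (13),
$$\int_y^{y'}g\,eL\le g(y)\int_y^{y'}eL<0 .$$
By induction this holds for all consecutive zeros from $t$ to $1$. As $K$ is constant between them, $W(t)=-\int_t^1W'>0$, contrary to (9). So $T$ is empty, and the first inequality in (3) is proved.

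*Step 7: monotonicity in $p$.* Let $K_\epsilon$ equal $1$ on $[0,1]$ and $\epsilon^{2p+2}$ on $(1,1/\epsilon]$. Rescaling the support does not change the heights of the lobes, so the first inequality applies to $K_\epsilon$.

Fix $z\in(0,1)$. Let $R_\epsilon$ be the fit of degree $p+1$ to $F_z$ under $K_\epsilon$, and $R_0$ the fit of degree $p$ under $\mathbf 1$. Comparison with $R_0$ gives
$$\int(F_z-R_\epsilon)^2K_\epsilon\le\int_0^1(F_z-R_0)^2+O(\epsilon).$$
The part over $[0,1]$ shows that $R_\epsilon$ is bounded. The part over $(1,1/\epsilon]$ shows that $[u^{p+1}]R_\epsilon=O(\sqrt\epsilon)$. Every limit point of $R_\epsilon$ thus lies in $\mathcal P_p$ and fits as well as $R_0$. Hence $R_\epsilon\to R_0$.

For small $\epsilon$, the profile of $(\nu,p+1,K_\epsilon)$ therefore alternates in sign at $0$ and the turning points $z_1,\dots,z_r$ of $(\nu,p,\mathbf 1)$. It has only $r+1$ sign changes, so $z_j$ lies in its $j$th lobe. Consequently
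$$\gamma_j(\nu,p,\mathbf 1)\le\liminf_{\epsilon\to0}\gamma_j(\nu,p+1,K_\epsilon)\le\gamma_j(\nu,p+1,\mathbf 1).$$

Finally, let $\nu=0$ and $K=\mathbf 1$. The Legendre expansion telescopes to $G(z)=\frac12(P_p+P_{p+1})(1-2z)$, where $P_p$ is the Legendre polynomial. By (4), the points $1-2z_j=\cos\vartheta_j$ are the zeros of $P_p^{(1,0)}$. We have $P_p(\cos(t/p))\to J_0(t)$ locally uniformly, and $p\vartheta_j\to b_j$ (Szegő, 1975 Theorems 8.1.1 and 8.1.2). Hence $\gamma_j\to|J_0(b_j)|$. These limits decrease in $j$, which gives the last assertion. ∎

**Proof of Theorem 3.** If $p=\nu$ then $\gamma=0$, and if $\nu=0$ then $\gamma<0.403$. The other nine pairs in (1) have $\gamma<1$ by (3) and the first four rows of Table 1.

By monotonicity in $p$, it remains to show that $\gamma(\nu,p,\mathbf 1)>1$ for $(1,8)$, $(2,4)$, $(3,5)$, $(4,6)$, and for $(\nu,\nu+1)$ with $\nu\ge5$. Table 1 covers the cases with $\nu\le5$. For $\nu\ge6$, evaluate (5) at $z=(\nu+2)/(2\nu+3)$. The integral is less than $\frac12$, and
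$$\tfrac12\beta_{\nu+1}(z)=\Big\{\big(\nu+\tfrac32\big)\binom{2\nu+2}{\nu+1}4^{-\nu-1}\Big\}\Big(1-\frac1{(2\nu+3)^2}\Big)^{\nu+1}.$$
The factor in braces increases with $\nu$ and exceeds $1.57$ at $\nu=6$. The other factor is at least $1-7/225$. The product exceeds $\frac32$, so $G(z)<-1$. Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** Take $K(0)=1$, and let $c,C$ denote positive constants depending only on $K$. Since $\sup|G|=\max(1,\gamma)$, it suffices to prove $\sup|G|\ge c\sqrt p$ for large $p$. Under the arcsine law on $[0,1]$, $\log|u-x|$ has mean $-\log4$ for every $x\in[0,1]$. Jensen's inequality and the hypothesis therefore give Szegő's bound
$$\|\pi_k\|\ge c\,4^{-k}.\tag{16}$$

*Case 1: $r(r+1)\ge2\nu$.* Let $N=p+1$, and let $\sigma=-dK$ on $(0,1]$, including the final drop to zero. Integration by parts gives
$$K(0+)\pi_N(0)^2=\int\pi_N^2\,d\sigma\ge\int u\pi_N^2\,d\sigma=(2N+1)\|\pi_N\|^2 .$$
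By Markov's theorem, extended to discontinuous $K$ by approximation, each zero of $\pi_N$ is at most the corresponding zero for the uniform weight. Comparison with the shifted Legendre polynomial then yields
$$|[u^\nu]\pi_N|\ge|\pi_N(0)|\binom N\nu\binom{N+\nu}\nu .$$

The least $L^1[0,1]$ norm of a monic polynomial of degree $r$ is $4^{-r}$, by the Korkin–Zolotarev theorem. Also $\langle q,u^N\rangle=-[u^\nu]\pi_N$. Hence (6) and (16) give
$$\sup|G|\ge4^r\Big|\int_0^1G(z)z^r\,dz\Big|\ge\frac{c\sqrt p}{r+1}\,4^{-\nu}\binom{2\nu+r+1}\nu .$$
The numbers $d_i=4^{-i}\binom{2i+r+1}i$ satisfy $d_{i+1}\ge d_i$ when $2(i+1)\le r(r+1)$. So $d_\nu\ge d_1=(r+3)/4$, as required.

*Case 2: $r(r+1)<2\nu$.* We first show that, for all $1\le\nu\le p$ and $z\in[0,1]$,
$$|G(z)-\mathrm I(z<\tfrac12)|\le C(4p)^r\exp\{-2\nu(z-\tfrac12)^2\}.\tag{17}$$
We have $\|q\|^2=\sum_{k=\nu}^p([u^\nu]\pi_k)^2/\|\pi_k\|^2$ and $|[u^\nu]\pi_k|\le\binom k\nu\le p^{k-\nu}$. By (16), $\|q\|\le C4^\nu(4p)^r$.

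The $\nu$th derivatives of the orthonormal Legendre polynomials on $[0,1]$ are orthogonal for the weight $\{u(1-u)\}^\nu$. For degree $k\ge\nu$ the squared norm is $(k+\nu)!/(k-\nu)!\ge(2\nu)!$. Therefore
$$\min_{S\in\mathcal P_{\nu-1}}\int_0^1(\phi-S)^2\le\frac1{(2\nu)!}\int_0^1\phi^{(\nu)}(u)^2\{u(1-u)\}^\nu\,du .$$
Take $\phi=F_z$ if $z\ge\frac12$, and $\phi=F_z-(u-z)^\nu$ otherwise. Since $4u(1-u)\le\exp\{-4(u-\frac12)^2\}$, the right side is at most $C16^{-\nu}\exp\{-4\nu(z-\frac12)^2\}$. As $q$ is orthogonal to $\mathcal P_{\nu-1}$, the Cauchy–Schwarz inequality gives (17).

Put $H=G-\mathrm I(z<\frac12)$. By (17), $|H|\le\frac14$ for $|z-\frac12|\ge\delta$, where $\delta^2=Cr(\log p)/p$. By (6), $\int_0^1H(z)(1-2z)^{r-1}dz=-1/(2r)$. Splitting this integral at $|z-\frac12|=\delta$ gives
$$\sup|H|\ge\tfrac14(2\delta)^{-r}.$$
For $r=2$ this is at least $cp/\log p$. For $3\le r<\sqrt{2p}$ and large $p$ it is at least $cp^{3/4}/(\log p)^{3/2}$. Both bounds suffice.

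For $r=1$, apply (17) to the pairs $(\nu,\nu)$ and $(p,p)$. It shows that $\int G_{\nu,\nu}\to\frac12$, and that $G_{p,p}$ falls by at least $\frac12$ over an interval of length $C/\sqrt p$. Thus $\sup|G_{p,p}'|\ge c\sqrt p$. Since $0\le G_{\nu,\nu}\le1$, Lemma 1(ii) gives $\sup|G|\ge c\sqrt p-1$. ∎

## References

BENGS, V. & HOLZMANN, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Stat.* **13**, 1523–1579.

CHENG, M.-Y. & RAIMONDO, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17**, 56–75.

GOLDENSHLUGER, A., TSYBAKOV, A. & ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.

GRÉGOIRE, G. & HAMROUNI, Z. (2002). Change point estimation by local linear smoothing. *J. Multivariate Anal.* **83**, 56–83.

HUH, J. & PARK, B.U. (2004). Detection of a change point with local polynomial fits for the random design case. *Aust. N. Z. J. Stat.* **46**, 425–441.

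JONES, R.C. & KARLOVITZ, L.A. (1970). Equioscillation under nonuniqueness in the approximation of continuous functions. *J. Approx. Theory* **3**, 138–145.

LOADER, C.R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667–1678.

MÜLLER, H.G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th edn. Providence, RI: American Mathematical Society.

WONG, R. & ZHANG, J.-M. (1994). On the relative extrema of the Jacobi polynomials $P_n^{(0,-1)}(x)$. *SIAM J. Math. Anal.* **25**, 776–811.
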